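\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\begin{document}
\title{Identification and Inference for Sparse Networks and Formation Games with Randomly Top-Censored Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a single sparse network in which every agent is surveyed but may name at most $K$ contacts. Either end of a link can report it. Agents forget links at an unknown rate, choose at random among those they recall, and report no false links. True degrees are unobserved. For networks of bounded degree, subgraph densities are point identified when small subgraphs have at most $K-1$ links per agent, however far degrees exceed the cap. Without forgetting, the threshold is $K$ and is exact. With no restriction on subgraphs, the worst-case relative ambiguity in mean degree is $e^{-\Theta(K^2)}$, whatever the degree bound beyond $2K$. Under a stronger sparsity condition and a nonsingular variance, I obtain root-$n$ estimators and asymptotically exact confidence sets. Three names meet that sparsity condition in a class of sparse formation games, which yields inference on their preference parameters.
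\begin{description}
\item Keywords: Top-censoring, Fixed choice design, Misclassification, Network formation models
\item JEL Codes: C14, C31, C83
\end{description}
\end{abstract}

\section{Introduction}\label{sec1}

Network surveys usually limit how many names a respondent may give, and the resulting distortions have long been recognized (Holland and Leinhardt, 1973; Kossinets, 2006; Griffith, 2022). Candelaria and Ura (2023) develop inference for a network formation game whose links are misclassified at random, and they leave top-censoring as an open problem. The obstacle is that the chance of reporting a link depends on the respondent's true degree, which the cap conceals. An agent who gives five names may have five friends or fifty.

This paper shows that in a sparse network the concealed information can be recovered from the pattern of nominations. I assume that both ends of each link are surveyed, that respondents choose at random among the contacts they recall, and that no false links are reported. The rate $\rho$ at which links are forgotten is unknown. No model of link formation is needed. Let $K$ be the cap, and put $\kappa=K$ if $\rho=0$ and $\kappa=K-1$ otherwise.

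The first result is that identification is governed by the density of small subgraphs. If degrees are bounded and small subgraphs have at most $\kappa$ links per agent, all subgraph densities are point identified (Theorem \ref{thm:id}). The fraction of links that is reported can be arbitrarily small. Identification also follows from a condition that can be checked on the reports. When $\rho=0$ the threshold is exact: any denser configuration gives rise to two observationally equivalent populations with different mean degrees (Theorem \ref{thm:non}).

The second result is that the cap conceals very little even beyond this threshold. For every network of bounded degree, the estimator asymptotically misses at most a fraction $e^{1-\kappa}$ of the links. With five names this is below $2\%$ without forgetting and below $5\%$ with it. As $K$ grows, the worst-case relative ambiguity in mean degree is $e^{-\Theta(K^2)}$ (Theorem \ref{thm:all}). The upper bounds do not depend on how large the degrees are.

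The third result concerns inference. Under a uniform version of the sparsity condition, the estimator converges at rate $n^{-1/2}$, or nearly so if degrees grow polylogarithmically. If its variance is nonsingular, test inversion gives asymptotically exact confidence sets (Theorem \ref{thm:inf}). Procedures for preference parameters that are based on subgraph counts then extend to censored data (Corollary \ref{cor:game}).

All of these rest on one observation. A mutual nomination spends two names on a single link. Reversing a chain of nominations moves the spare name to an agent with an unreported link, who can then report it. No list changes in length, so the unknown degrees cancel from the likelihood ratio. Counting the ways in which the observed data could result from such reversals gives weights that stand in for the unknown inverse sampling probabilities (Lemma \ref{lem:key}).

The assumptions have costs. They exclude respondents who systematically name their closest friends first, false positives, and dense networks. Candelaria and Ura (2023) allow the last two. Directed networks are covered when the survey asks about both outgoing and incoming links, and Remark \ref{rem:dir} shows that the outgoing question alone is insufficient.

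The closest work on fixed choice surveys is Momeni and Rabbat (2017), who also assume random naming and propose moment estimators of degree moments and triangle counts. Hoff et al.\ (2013) and Boucher and Houndetoungan (2025) handle censoring through parametric models of the links. Ott et al.\ (2019) propose also asking respondents for their degree. Griffith (2022) studies the bias in peer effect regressions. To my knowledge, this literature contains no characterization of what a capped survey identifies without such a model or auxiliary information.

A second strand treats misclassification by repeated measurement. Chang et al.\ (2022) use replicates of the network, and Lewbel et al.\ (2025) can use the two reports on an undirected link. Their error rates do not depend on the other links, a property that fails under a cap. My estimator of $\rho$ applies their idea to respondents who stay below the cap. Chandrasekhar and Lewis (2016) and Thirkettle (2019) study the different problem of sampled networks.

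The techniques also have antecedents. Path reversal and the threshold of $K$ links per vertex come from the theory of graph orientations (Hakimi, 1965). The argument that sparsity forces short paths is that of Brodal and Fagerberg (1999). Comparing probabilities by local rewiring is the switching method (McKay and Wormald, 1990), and the estimator and its variance follow the pattern of Horvitz and Thompson (1952). When $\rho=0$ the reports form a random $K$-out subgraph, whose connectivity is studied by Holm et al.\ (2019).

Section \ref{sec2} presents the model and the estimator. Section \ref{sec3} treats identification and Section \ref{sec4} inference. Section \ref{sec5} gives two examples, and Section \ref{sec6} concludes. Proofs are in the appendix.

\section{Networks with Top-Censoring and Misclassification}\label{sec2}

There are $n$ agents with observed attributes $X$. The true network $G^*$ is a simple undirected graph, viewed as a set of links, in which agent $i$ has degree $d_i$. Probabilities are conditional on $(G^*,X)$ unless the network is said to be random. Thus $G^*$ may be any equilibrium of a formation game, selected in any way.

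The researcher observes the \emph{profile} $R=(R_1,\dots,R_n)$, where $R_i$ is the set of at most $K$ agents named by $i$. Write $i\to j$ if $j\in R_i$, and call $\{i,j\}$ a \emph{mutual pair} if also $j\to i$. Let $|R|=\sum_i|R_i|$, and let $U(R)$ be the set of links reported by at least one end.

\begin{assumption}\label{a1}
There are a known integer $K\ge1$ and an unknown $\rho\in[0,1)$, both fixed, with $\rho=0$ if $K=1$. Each agent recalls each of her neighbors independently with probability $1-\rho$. She names all those recalled if there are at most $K$, and a uniformly chosen $K$ of them otherwise. Agents respond independently.
\end{assumption}

The recall stage is the false-negative case of the misclassification model in Candelaria and Ura (2023), with independent errors. Put $\tau=\rho/(1-\rho)$ and $\kappa=K-1\{\rho>0\}$.

The targets are \emph{counts} $N=\#\{h\in\mathcal H:h\subseteq G^*\}$. Here $\mathcal H$ is a known collection of nonempty sets of at most $m$ pairs of agents. It may depend on $X$, and $m$ is fixed.

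\begin{assumption}\label{a2}
For fixed constants $c_0,C_0>0$ and some $\Delta\ge2$: (i) $G^*$ has at least $c_0n$ links and maximum degree at most $\Delta$; (ii) each agent is touched by at most $C_0\Delta^m$ members of $\mathcal H$ that are contained in $G^*$.
\end{assumption}

The researcher need not know $\Delta$. Part (ii) follows from the degree bound whenever the members of $\mathcal H$ are connected. Examples are links between two castes, two-stars and triangles.

\begin{remark}[Directed networks]\label{rem:dir}
Suppose agents are asked both whom they would lend to and who would lend to them. Represent each agent by a lender vertex and a borrower vertex. The directed network becomes an undirected bipartite one, and Assumption \ref{a1} is applied to the $2n$ answers. Connected directed patterns, including reciprocated links, still satisfy Assumption \ref{a2}(ii). The second question is needed. If each agent lends to $d$ uniformly chosen others, the answers to the first question have the same distribution for all $d\ge K$ when $\rho=0$.
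\end{remark}

The estimator is built from an operation on profiles. Call an agent \emph{free} if she names at most $K-2$ agents or belongs to a mutual pair.

\begin{definition}\label{def:ins}
Let $Q$ be a profile, $e\notin U(Q)$ a pair of agents, and $r\ge0$. To \emph{insert} $e$, take a shortest path $x_0\to\dots\to x_\ell$ in $Q$ from an end of $e$ to a free agent, breaking ties lexicographically. The insertion fails if there is no such path with $\ell\le r$. Otherwise, reverse every arc of the path and let $x_0$ name the other end of $e$. If $|Q_{x_\ell}|\ge K-1$, also delete from the list of $x_\ell$ her lowest-numbered mutual partner in $Q$.

For a set of pairs $h$, let $\phi_{h,r}(Q)$ be the result of inserting the members of $h\setminus U(Q)$ in lexicographic order. It is undefined if an insertion fails.
\end{definition}

For $t\ge0$, with $0^0=1$, define the weight
\[
W_{h,r}(t)=\sum_{Q:\ \phi_{h,r}(Q)=R}t^{|R|-|Q|}.
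\]
The weight is a function of the observed profile alone, and it vanishes unless $h\subseteq U(R)$. The next lemma is the basis of the analysis.

\begin{lemma}\label{lem:key}
Under Assumption \ref{a1}, for every $h\subseteq G^*$ and every set of profiles $\mathcal A$,
\[
E\big[W_{h,r}(\tau)1\{R\in\mathcal A\}\big]=\Pr\big(\phi_{h,r}(R)\text{ is defined and lies in }\mathcal A\big).
\]
In particular, $E[W_{h,r}(\tau)]=1-\Pr(\phi_{h,r}(R)\text{ is undefined})$.
\end{lemma}

The weights are also local. Let $B_h$ be the set of agents within distance $r+1$ of an agent touched by $h$, in the graph $U(R)$.

\begin{lemma}\label{lem:loc}
Suppose that $U(R)$ has maximum degree at most $\Delta$, where $\Delta\ge2$.
\begin{enumerate}
\item[(i)] $W_{h,r}(t)$ is a polynomial in $t$ of degree at most $|h|$. Its coefficients are nonnegative and sum to at most $\Delta^{(r+4)|h|}$.
\item[(ii)] For any $B\supseteq B_h$, the weight $W_{h,r}(t)$ is determined by $B$ and $(R_i)_{i\in B}$.
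\item[(iii)] If $B_h\cap B_{h'}=\emptyset$, then $W_{h\cup h',r}(t)=W_{h,r}(t)W_{h',r}(t)$.
\end{enumerate}
\end{lemma}

To estimate $\tau$, define for ordered pairs of agents
\[
A_{ij}=1\{i\to j,\ j\not\to i,\ |R_j|\le K-2\},\qquad
D_{ij}=1\{i\to j,\ j\to i,\ |R_j|\le K-1\},
\]
and let $A$ and $D$ be their sums. Set $r=\lceil(\log\log n)^2\rceil$ and abbreviate $W_{h,r}$ to $W_h$. The estimators are
\[
\hat\tau=\frac{A}{\max\{D,1\}},\qquad
\hat N(t)=\sum_{h\in\mathcal H}W_h(t),\qquad
\hat N=\hat N(\hat\tau).
\]
The proof of Lemma \ref{lem:loc} shows how to compute each weight by checking at most $\Delta^{(r+4)m}$ candidate reversals.

\section{Identification Analysis}\label{sec3}

In this section $\Delta$ is arbitrary but fixed as $n\to\infty$. A feature is \emph{point identified} on a class of network sequences if a single function of $(R,X)$ estimates it consistently along every sequence in the class.

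\begin{definition}
A graph is \emph{$\kappa$-dense} if it has more than $\kappa$ links per vertex. A sequence of networks is \emph{locally $\kappa$-sparse} if, for each fixed $s$, only $o(n)$ agents lie in a connected $\kappa$-dense subgraph with at most $s$ vertices. An agent is \emph{trapped} in a profile if no free agent, herself included, can be reached from her by following nominations.
\end{definition}

\begin{theorem}\label{thm:id}
Let Assumptions \ref{a1} and \ref{a2} hold with $\Delta$ fixed. Then $\hat\tau-\tau=O_p(n^{-1/2})$. Moreover, $(\hat N-N)/n\to_p0$ if either
\begin{enumerate}
\item[(i)] the true networks are locally $\kappa$-sparse, or
\item[(ii)] the number of agents trapped in $R$ is $o_p(n)$.
\end{enumerate}
\end{theorem}

Condition (i) does not compare degrees with the cap. A random regular graph of any fixed degree is locally a tree, so one name per agent suffices for it when $\rho=0$, and two suffice in general. Clustering is also permitted. For example, triangles joined in a tree-like way are locally $2$-sparse, however many of them meet at each agent. Condition (ii) involves only the reports. It can fail only if there are groups whose members name no outsiders and contain not one mutual pair.

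Suppose attributes take finitely many values. By inclusion and exclusion over absent links, the number of agents whose neighborhood of a given radius has a given form is a finite linear combination of counts and observed attribute totals. Theorem \ref{thm:id} therefore recovers the degree distribution and the shares of all network types. An identified set for preferences that is defined through these shares, such as that of de Paula et al.\ (2018), is unchanged by censoring and forgetting.

The next theorem shows that every $K$-dense graph is an obstruction.

\begin{theorem}\label{thm:non}
Let Assumption \ref{a1} hold with $\rho=0$, and let $F$ be a $K$-dense graph with $|F|$ links. There are two sequences of random networks, all of whose components are subgraphs of $F$, that generate the same distribution of $R$ for every $n$. Their mean degrees converge in probability to positive limits whose ratio is at least $1+16^{-|F|}$.
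\end{theorem}

\begin{corollary}\label{cor:iff}
Let Assumption \ref{a1} hold with $\rho=0$. Let $\mathcal C$ be a class of finite graphs of uniformly bounded degree that is closed under subgraphs. Consider all sequences satisfying Assumption \ref{a2} with $\Delta$ fixed in which, for each $s$, all but $o(n)$ agents have their radius-$s$ neighborhood in $\mathcal C$. The following are equivalent: (i) $\mathcal C$ contains no $K$-dense graph; (ii) $N/n$ is point identified for every count; (iii) the mean degree is point identified.
\end{corollary}

It remains to ask how much can be lost when dense subgraphs are common. For $k\ge1$, define
\[
\pi(k)=\min\Big\{e^{1-k},\ 21\exp\big(-\lfloor k/2\rfloor^2/320\big)\Big\}.
\]

\begin{theorem}\label{thm:all}
Let Assumptions \ref{a1} and \ref{a2} hold with $\Delta$ fixed.
\begin{enumerate}
\item[(i)] Put $\delta=\pi(\kappa)$ if $m=1$, and $\delta=m\,\pi(\lfloor K/m\rfloor-1)$ if $2\le m\le K/2$. Then
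\[
(1-\delta)N-o_p(n)\ \le\ \hat N\ \le\ N+o_p(n).
\]
\item[(ii)] Let $K\ge3$. Suppose two sequences of random networks, each with its own $\rho$, generate the same distribution of $R$, and their mean degrees converge in probability to constants. The ratio of these limits is at most $1/(1-\pi(K-1))$. If $\Delta\ge2K+1$, there is such a pair with ratio at least $1+2^{-20K^2}$.
\end{enumerate}
\end{theorem}

The bound $\delta$ does not involve $\Delta$. Large degrees make each nomination unlikely to be returned, but they also tend to enlarge the set of agents that can be reached. The proof shows that the second effect offsets the first in every graph. The first term in $\pi$ is the useful one for realistic caps. The second, whose constants are not optimized, establishes that $K^2$ is the correct order of the exponent.

\section{Inference}\label{sec4}

Inference uses a quantitative form of local sparsity, under which degrees may grow with $n$.

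\begin{assumption}\label{a3}
For fixed $C_1>0$ and $\epsilon\in(0,1)$, we have $\Delta\le(\log n)^{C_1}$, and every connected subgraph of $G^*$ with $v\le s_n=\Delta\log^2n$ vertices has at most $(\kappa-\epsilon)v$ links.
\end{assumption}

\subsection{Confidence Sets for Network Statistics}

Consider counts $N=(N_1,\dots,N_J)'$ defined by collections $\mathcal H_1,\dots,\mathcal H_J$. Let $Z_{ij}(t)=A_{ij}-tD_{ij}$. For a candidate value $(\nu,t)$ of $(N,\tau)$, define
\[
g_n(\nu,t)=\big(A-tD,\ \hat N_1(t)-\nu_1,\ \dots,\ \hat N_J(t)-\nu_J\big)',
\]
with coordinates numbered $0,\dots,J$. Its variance is estimated by the symmetric matrix $\hat V(t)$ with entries
\begin{align*}
\hat V_{ab}(t)&=\sum_{h\in\mathcal H_a}\sum_{h'\in\mathcal H_b}\big(W_h(t)W_{h'}(t)-W_{h\cup h'}(t)\big),\\
\hat V_{a0}(t)&=\sum_{h\in\mathcal H_a}\ \sum_{(i,j):\,j\in B_h}W_h(t)Z_{ij}(t),\\
\hat V_{00}(t)&=\sum_{(i,j),(k,l):\,\{i,j\}\cap\{k,l\}\ne\emptyset}Z_{ij}(t)Z_{kl}(t),
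\end{align*}
for $a,b\ge1$. Dependence between the weights runs through the true network, yet $\hat V(t)$ uses only the reported one.

At $t=0$, delete coordinate $0$ from $g_n$ and $\hat V$. With $\chi^2_{k,1-\alpha}$ denoting a chi-squared quantile, the confidence set is
\[
CS_n(\alpha)=\Big\{(\nu,t):\ t\ge0,\ \ g_n(\nu,t)'\hat V(t)^{-1}g_n(\nu,t)\le\chi^2_{J+1\{t>0\},\,1-\alpha}\Big\}.
\]
Points at which $\hat V(t)$ is not positive definite are retained.

\begin{theorem}\label{thm:inf}
Let Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(i)] $(\hat N-N)/n=O_p(n^{-1/2+\eta})$ for every $\eta>0$. If $\Delta$ is fixed, then $(\hat N-N)/n=O_p(n^{-1/2})$.
\item[(ii)] If the smallest eigenvalue of $V_n=\mathrm{Var}(g_n(N,\tau))$ is at least $n^{3/4}$, then
\[
\lim_{n\to\infty}\Pr\big((N,\tau)\in CS_n(\alpha)\big)=1-\alpha.
\]
\end{enumerate}
\end{theorem}

The natural order of $V_n$ is $n$. The eigenvalue condition excludes, for example, redundant counts and surveys in which nearly every link is reported with certainty.

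\subsection{Confidence Sets for Preference Parameters}

Now let $G^*$ be the random outcome of a formation game with parameter $\beta_0$. The following lemma verifies Assumption \ref{a3} without solving for an equilibrium.

\begin{lemma}\label{lem:game}
Suppose that $\Delta$ and $\lambda_n$ are bounded by powers of $\log n$, that $\Pr(\max_id_i\le\Delta)\to1$, and that for every set of pairs $F$,
\begin{equation}\label{eq:dom}
\Pr\big(F\subseteq G^*,\ \max_id_i\le\Delta\big)\le(\lambda_n/n)^{|F|}.
\end{equation}
If $K\ge3$, or if $K=2$ and $\rho=0$, then Assumption \ref{a3} holds with probability approaching one.
\end{lemma}

Condition \eqref{eq:dom} holds under any equilibrium selection if a link can form only when its shock exceeds a threshold, and these events are independent with probabilities at most $\lambda_n/n$.

It also holds in sparse versions of the incomplete information game of Leung (2015) and Candelaria and Ura (2023), represented as in Remark \ref{rem:dir}. In that game the rows of the adjacency matrix are independent given $X$ and the equilibrium. Suppose there are finitely many agent types with shares bounded away from zero, and each row is exchangeable across receivers of the same type. Given its number of links to each type, a row with at most $\Delta$ links contains $k$ specified receivers with probability at most $(C\Delta/n)^k$. Multiplying over rows gives \eqref{eq:dom}. The type-level averages of links, in-degree and supported trust used to estimate that game are functions of counts with $m\le2$.

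\begin{corollary}\label{cor:game}
Let Assumption \ref{a1} hold given $(G^*,X)$, and let Assumptions \ref{a2} and \ref{a3} hold with probability approaching one.
\begin{enumerate}
\item[(i)] If $b(N/n)$ is an estimator of $\beta_0$ for uncensored data and $b$ is Lipschitz, then $b(\hat N/n)-b(N/n)$ converges to zero at the rates in Theorem \ref{thm:inf}(i).
\item[(ii)] Let $\mathcal B_n(N,X)$ be a confidence set for $\beta_0$ with asymptotic coverage at least $1-\alpha'$. If the eigenvalue condition holds with probability approaching one, then $\bigcup_{(\nu,t)\in CS_n(\alpha)}\mathcal B_n(\nu,X)$ has asymptotic coverage at least $1-\alpha-\alpha'$.
\end{enumerate}
\end{corollary}

Part (ii) does not require $\beta_0$ to be point identified.

\section{Illustration}\label{sec5}

Two examples with $K=1$ and $\rho=0$ show the two sides of the threshold.

First let $G^*$ be a forest. For a link $\{u,v\}$, let $a(u,v)$ be the expected number of agents on the side of $u$ whose chain of nominations reaches $v$. By independence,
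\[
a(u,v)=\frac1{d_u}\Big(1+\sum_{w\ne v:\,\{w,u\}\in G^*}a(w,u)\Big).
\]
Induction from the leaves gives $a(u,v)=1$. Hence the number of other agents whose chain reaches $v$ is an unbiased estimator of $d_v$, although nobody gives more than one name.

Next let $F$ be the complete graph on four agents with one link removed, and split the population into independent groups of four. In the first population, a group forms $F$ with probability $36/66$, each of its two spanning stars with probability $3/66$, and each of its six spanning paths with probability $4/66$. In the second, a group forms the four-cycle with probability $16/66$, each of the four triangles with a pendant link with probability $12/66$, and each of the two perfect matchings with probability $1/66$. These are the populations constructed in the proof of Theorem \ref{thm:non}, so their reports have the same distribution. The expected numbers of links per group are $270/66$ and $260/66$.

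\section{Conclusion}\label{sec6}

When both ends of each link are surveyed and true contacts are named at random, a small cap removes little identifying information from a network of bounded degree. Point identification depends on the density of small subgraphs, and the remaining ambiguity in mean degree is at worst $e^{-\Theta(K^2)}$. The results are asymptotic. My variance bounds grow quickly with $\Delta$ and $m$, and I have not studied efficiency or finite-sample performance. False positives and naming by strength of tie remain open.

\appendix
\section{Proofs}

Throughout, $M_\ell=(\max\{1,\tau\}\Delta^{\ell+4})^{2m}$. By Lemma \ref{lem:loc}(i), $W_{h,\ell}(\tau)\le M_\ell$ whenever $|h|\le2m$. The members of $h$ in lexicographic order are $e_1,e_2,\dots$, and $h_j=\{e_1,\dots,e_j\}$. If $\phi_{h,\ell}(Q)$ is defined, then $\phi_{h,\ell'}(Q)=\phi_{h,\ell}(Q)$ for all $\ell'\ge\ell$.

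\subsection{Proof of Lemmas in Section \ref{sec2}}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Given its size, $R_i$ is a uniform subset of the neighbors of $i$. The probability of a profile $Q$ therefore has the form
\[
P(Q)=1\{U(Q)\subseteq G^*\}\prod_iq(d_i,|Q_i|),
\]
where $q(d,k)=(1-\rho)^k\rho^{d-k}$ for $k<K$. In particular,
\begin{equation}\label{eq:q}
q(d,k)=\tau\,q(d,k+1)\qquad\text{if }k\le K-2\text{ and }k<d.
\end{equation}

Suppose that inserting $e\in G^*$ turns $Q$ into $Q'$. The agents $x_0,\dots,x_{\ell-1}$ are not free, so no arc of the path belongs to a mutual pair and all reversed arcs are new. A deleted partner of $x_\ell$ is free, hence is off the path, and she continues to name $x_\ell$. Thus $U(Q')=U(Q)\cup\{e\}$. All list sizes are unchanged, except that the list of $x_\ell$ grows by one if it had at most $K-2$ names. By \eqref{eq:q}, $P(Q)=\tau^{|Q'|-|Q|}P(Q')$.

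Iterating gives the same identity for $Q'=\phi_{h,r}(Q)$. Summing it over all $Q$ with $\phi_{h,r}(Q)\in\mathcal A$, grouped by $Q'$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loc}]
If $\phi_{h,r}(Q)=R$, every intermediate profile reports only links in $U(R)$.

(i) An insertion can be undone once its path and its deleted partner, if any, are known. There are at most $2\sum_{\ell\le r}\Delta^\ell\le4\Delta^r$ paths. Allowing for no insertion, each member of $h$ gives at most $1+4\Delta^r(\Delta+1)\le\Delta^{r+4}$ possibilities. Each insertion raises $|Q|$ by zero or one.

(ii) Find the paths by breadth-first search. Deciding whether an agent is free requires her list and the lists of those she names. A run with output $R$ therefore reads and changes only lists in $B_h$. Hence restriction to $B$ is a bijection from the preimages of $R$ to the families $(Q_i)_{i\in B}$ on which the procedure stays within $B$ and returns $(R_i)_{i\in B}$. Its inverse extends such a family by $R$ outside $B$.

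(iii) If $h\cup h'\not\subseteq U(R)$, both sides vanish. Otherwise, in a run with output $R$, the insertions for $h$ involve only $B_h$ and those for $h'$ involve only $B_{h'}$. Preimages under $\phi_{h\cup h',r}$ thus correspond to pairs of preimages under $\phi_{h,r}$ and $\phi_{h',r}$, and the exponents of $t$ add.
\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}

Lemmas \ref{lem:key} and \ref{lem:loc} imply that for $h\subseteq G^*$ with $|h|\le2m$,
\begin{equation}\label{eq:com}
\Pr\big(\phi_{h,\ell}(R)\text{ is defined and lies in }\mathcal A\big)\le M_\ell\Pr(R\in\mathcal A).
\end{equation}
The proof of Lemma \ref{lem:key} also shows that inserting true links preserves positive probability.

Given a profile $Q$ and $e\in G^*$, let $S_\ell$ be the set of agents reachable from the ends of $e$ in at most $\ell$ steps. Say that the search for $e$ \emph{passes level $\ell$} if $e\notin U(Q)$ and $S_\ell$ contains no free agent.

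\begin{lemma}\label{lem:search}
(i) If $P(Q)>0$ and the search passes level $\ell$, then each agent in $S_\ell$ names at least $\kappa$ agents. For $i\le\ell$, the subgraph of $G^*$ induced by $S_{i+1}$ is connected and has more than $\kappa|S_i|$ links.

(ii) For $s\ge0$, the probability that the search in $R$ passes level $\ell$ with $|S_\ell|\ge s+2$ is at most $e^{-s/\Delta}$.
\end{lemma}

\begin{proof}
(i) For $\rho>0$ the first claim follows from the definition of a free agent. For $\rho=0$, an agent with fewer than $K$ names has named all her neighbors. She cannot be an end of $e$, and she forms a mutual pair with anyone who names her, so she is not in $S_\ell$. The nominations made by $S_i$ thus give at least $\kappa|S_i|$ distinct links within $S_{i+1}$, and $e$ is a further one. These links connect $S_{i+1}$.

(ii) Reveal the lists in breadth-first order. Each agent $x$ other than the ends of $e$ was named by some previously revealed $y$, and $R_x$ is independent of the past. If $|R_x|\le K-2$, she is free. Otherwise $|R_x|\ge1$, and she names $y$ with conditional probability $|R_x|/d_x\ge1/\Delta$. The event requires that both outcomes be avoided at least $s$ times in a row.
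\end{proof}

Call a sum \emph{local} if it has at most $n^{1+o(1)}$ terms, each bounded by $n^{o(1)}$ and determined by the lists in a nonrandom set of agents, where each set meets at most $n^{o(1)}$ others. A local sum has variance at most $n^{1+o(1)}$. Define $B_h^*$ as $B_h$, but with distances in $G^*$. Then $B_h\subseteq B_h^*$, so $W_h$ is determined by the lists in $B_h^*$. Since $\Delta^{O(r)}=n^{o(1)}$ whenever $\Delta$ is at most polylogarithmic, Assumption \ref{a2} makes $\hat N(\tau)$ a local sum over $h\subseteq G^*$.

\begin{proof}[Proof of Theorem \ref{thm:id}]
\emph{Step 1: the forgetting rate.} If $\rho=0$, then $A=0$ and $\hat\tau=\tau$. Let $\rho>0$. Adding $i$ to $R_j$ is a bijection from the profiles with $A_{ij}=1$ to those with $D_{ij}=1$, and it preserves $U(R)$. By \eqref{eq:q}, $E[Z_{ij}(\tau)]=0$. Both $A$ and $D$ have variance $O(n)$. Considering the events $R_i=\{j\}$, $R_j=\{i\}$ gives $E[D]\ge2c_0n(1-\rho)^2\rho^{2\Delta}$. Thus $\hat\tau-\tau=O_p(n^{-1/2})$. Since $E[\hat N(\tau)]\le N=O(n)$, Lemma \ref{lem:loc}(i) gives
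\begin{equation}\label{eq:plug}
|\hat N-\hat N(\tau)|\le\hat N(\tau)\max_{j\le m}\big|(\hat\tau/\tau)^j-1\big|=O_p(\sqrt n).
\end{equation}
For every $\rho$, Lemma \ref{lem:key} and locality now yield
\begin{equation}\label{eq:bias}
\hat N=N-\sum_{h\in\mathcal H,\ h\subseteq G^*}\Pr\big(\phi_{h,r}(R)\text{ is undefined}\big)+o_p(n).
\end{equation}

\emph{Step 2: reduction to dead ends.} Fix $\eta>0$. Choose constants $0=\ell_0\le\ell_1\le\dots\le\ell_m$ with $M_{\ell_{j-1}}e^{-\ell_j/\Delta}\le\eta/m$, and take $n$ so large that $r\ge\ell_m$. If $\phi_{h,r}(R)$ is undefined, there is a first $j$ for which the search for $e_j$ passes level $\ell_j$. This search takes place in $Q=\phi_{h_{j-1},\ell_{j-1}}(R)$. By \eqref{eq:com} and Lemma \ref{lem:search}(ii), the probability that this happens with $|S_{\ell_j}|\ge\ell_j+2$ is at most $\eta$ in total.

In the remaining case the sets $S_i$ have stopped growing, because $|S_0|=2$. Then $S=S_{\ell_j}$ has at most $\ell_m+1$ members, none of whom is free or names anyone outside $S$ in $Q$. Call this event a \emph{dead end} for $h$. We have shown
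\begin{equation}\label{eq:dead}
\Pr\big(\phi_{h,r}(R)\text{ is undefined}\big)\le\eta+\Pr(\text{dead end for }h).
\end{equation}

\emph{Step 3: dead ends are rare.} At a dead end, Lemma \ref{lem:search}(i) shows that $S$ induces a connected $\kappa$-dense subgraph touching $h$. Under condition (i), this is possible for only $o(n)$ sets $h$. Also, the ends of $e_j$ are trapped in $Q$. By \eqref{eq:com} and Assumption \ref{a2}, the dead-end probabilities sum to at most a constant times the expected number of agents trapped in $R$. Under condition (ii), this is $o(n)$. In either case the sum in \eqref{eq:bias} is at most $\eta N+o(n)$, and $\eta$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem \ref{thm:non} and Corollary \ref{cor:iff}}

I use the theorem of Hakimi (1965): a graph has an orientation with all out-degrees at most $K$ if and only if it has no $K$-dense subgraph.

\begin{proof}[Proof of Theorem \ref{thm:non}]
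Replace $F$ by a minimal $K$-dense subgraph, which only strengthens the claim. If it has $v$ vertices, then $|F|=Kv+1$. For each spanning subgraph $T\subseteq F$, with degrees $d_i(T)$, put
\[
\mu(T)=(-1)^{|F|-|T|}\prod_i\binom{d_i(T)}K.
\]
Let $\Omega$ be the set of profiles in which each vertex names exactly $K$ of its neighbors in $F$. The product above counts the $Q\in\Omega$ with $U(Q)\subseteq T$. If $\mu(T)\ne0$, the distribution $P_T$ of reports from $T$ is uniform on these profiles.

Every $Q\in\Omega$ has $|U(Q)|\le Kv<|F|$. Therefore
\[
\sum_T\mu(T)P_T(Q)=\sum_{T:\,U(Q)\subseteq T\subseteq F}(-1)^{|F|-|T|}=0.
\]
Summing over $Q$ shows that the positive and negative parts of $\mu$ have a common mass $z$. Dividing them by $z$ gives two distributions on graphs with the same distribution of reports. On the other hand,
\[
\sum_T\mu(T)|T|=\sum_{Q\in\Omega}\ \sum_{T:\,U(Q)\subseteq T\subseteq F}(-1)^{|F|-|T|}|T|
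=\#\{Q\in\Omega:|U(Q)|=|F|-1\},
\]
because differences of order two or more of a linear function vanish. The last number is at least one. Indeed, by minimality and Hakimi's theorem, $F$ minus any link has an orientation with out-degrees at most $K$, and these must all equal $K$.

Since $z\le2^{|F|}\prod_i2^{d_i(F)}=8^{|F|}$, the two expected numbers of links differ by at least $8^{-|F|}$. Each is at most $|F|\le2^{|F|}$, so their ratio is at least $1+16^{-|F|}$. Split the agents into $\lfloor n/v\rfloor$ groups, leave the remainder isolated, and draw the groups' graphs independently from one distribution or the other. The law of large numbers completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Theorem \ref{thm:id} shows that (i) implies (ii), and (ii) plainly implies (iii). If $\mathcal C$ contains a $K$-dense graph, every realization of the two sequences just constructed belongs to the class. An estimator that is consistent on the class would, by dominated convergence, be consistent under both random sequences. This is impossible, since it has the same distribution under both.
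\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}

\begin{lemma}\label{lem:trap}
In any finite simple graph, let $\mathsf A$ be a set of vertices of degree at least $k\ge1$. Each member of $\mathsf A$ independently names a uniform set of $k$ neighbors. Fix a vertex $a$. Let $\mathcal T$ be the event that the vertices reachable from $a$, including $a$, all lie in $\mathsf A$ and contain no mutual pair. Then $\Pr(\mathcal T)\le\pi(k)$.
\end{lemma}

\begin{proof}
\emph{First bound.} Explore from $a$ in breadth-first order. For each processed vertex $v$, record only the set $C_v$ of new vertices that it names. Condition on a complete record in which $s\ge2$ vertices are reached, all in $\mathsf A$. The record restricts each list separately. Hence the other $k-|C_v|$ names of $v$ are independent across $v$, and uniform among the neighbors discovered before $v$ was processed. There are at most $s-1$ such neighbors, and for $v\ne a$ they include the vertex that discovered $v$. Since $\sum_v|C_v|=s-1$, the probability that no vertex names its discoverer is at most
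\[
\exp\Big(-\sum_{v\ne a}\frac{k-|C_v|}{s-1}\Big)\le e^{1-k}.
\]

\emph{Second bound.} Let $b=\lfloor k/2\rfloor$. We may assume $b\ge16$, since otherwise the bound exceeds one. Draw each list sequentially without replacement. Explore from $a$ one draw at a time, using only the first $b$ names of each vertex, and abort if a vertex outside $\mathsf A$ is found. If there is no abort, let $S$ be the set reached, let $i_v$ be the number of these nominations received by $v$, and put
\[
\Lambda=\sum_{v\in S}i_v/d_v.
\]
On $\mathcal T$ there is no abort and no mutual pair so far, and the next $b$ names of each $v\in S$ avoid its $i_v$ nominators. The conditional probability of this avoidance is at most $\prod_v(1-i_v/d_v)^b\le e^{-b\Lambda}$. Therefore
\begin{equation}\label{eq:split}
\Pr(\mathcal T)\le e^{-b^2/320}+\sum_{s>b}\Pr(E_s),
\end{equation}
where $E_s$ is the event of no abort, $|S|=s$ and $\Lambda<b/320$.

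Fix $s>b$. Call $v$ \emph{large} if $d_v>4s$ and \emph{small} if $d_v\le20s/b$. On $E_s$ there are $bs$ draws, of which at most $4s\Lambda<bs/2$ land on vertices that are not large. Each vertex receives fewer than $s$ draws, so the number $L$ of large vertices in $S$ exceeds $b/2$. Every $v\in S\setminus\{a\}$ has $i_v\ge1$, so $S$ contains at most $1+20s\Lambda/b\le s/8$ small vertices.

I use Hoeffding's bound in the following form. If $u$ indicators each have conditional probability at most $p$ given the past, their sum is at least $(p+x)u$ with probability at most $e^{-2x^2u}$. Indicators for draws that never occur are set to zero.

\emph{Case 1: $L\ge2s/b$.} Large vertices make at least $u=b\lceil\max\{2s/b,b/2\}\rceil$ draws, and $u\ge\max\{2s,b^2/2\}$. Fewer than $s$ draws discover a vertex. Hence at least half of the first $u$ draws by large vertices land on a vertex already discovered, at a time when at most $s$ have been discovered. Each does so with conditional probability at most $s/(4s-b)\le1/3$. This case has probability at most $e^{-u/18}\le e^{-s/18-b^2/72}$.

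\emph{Case 2: $L<2s/b$.} Since $L>b/2$, this requires $b<4s/b$. Call a draw a \emph{hit} if it is made by a vertex that is not small, while fewer than $2s/b$ large vertices have been discovered, and it lands on one of them. A draw is a hit with conditional probability at most
\[
\frac{2s/b}{20s/b-b}\le\frac18.
\]
More than $bs/2$ draws land on large vertices. At most $bs/8$ of them come from small vertices, and at most $L\le bs/8$ discover a vertex. So there are at least $bs/4$ hits among the first $bs$ draws, which has probability at most $e^{-bs/32}$.

Substituting into \eqref{eq:split} and summing the geometric series gives
\[
\Pr(\mathcal T)\le e^{-b^2/320}+18e^{-b^2/72}+2e^{-b^2/32}\le21e^{-b^2/320}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
(i) Equations \eqref{eq:bias} and \eqref{eq:dead} used no sparsity condition, so it suffices to bound the probability of a dead end by $\delta$. Condition on the list sizes and put each list in uniformly random order.

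If $m=1$, a dead end occurs in $R$ itself. By Lemma \ref{lem:search}(i), it implies the event $\mathcal T$ for an end of the link, with $\mathsf A=\{i:|R_i|\ge\kappa\}$ and the first $\kappa$ names of each list. Lemma \ref{lem:trap} applies.

For $m\ge2$, put $c_i=\max\{|R_i|,K-1\}$. Insertions do not change these numbers. At a dead end with profile $Q$ and set $S$, we have $|Q_i|=c_i$ on $S$, and $U(Q)$ has exactly $\sum_{i\in S}c_i$ links within $S$. Let $u\le m$ be the number of members of $h$ within $S$. At most $u-1$ of them have been inserted.

In the original profile $R$, let $o$ be the number of nominations leaving $S$ and $w$ the number of mutual pairs within $S$. Then $U(R)$ has $\sum_{i\in S}|R_i|-o-w$ links within $S$. Comparing the two totals gives
\begin{equation}\label{eq:hall}
\sum_{i\in S}(c_i-|R_i|)+o+w\le u-1.
\end{equation}
In particular, $S\subseteq\mathsf A=\{i:|R_i|\ge K-m\}$.

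Let $k=\lfloor K/m\rfloor-1$. Divide the first $mk$ names of each member of $\mathsf A$ into $m$ consecutive layers of size $k$, and assign layer $l$ to $e_l$. Consider the $u$ layers assigned to links within $S$. By \eqref{eq:hall}, one of them has no nomination leaving $S$ and no mutual pair within $S$. In that layer, $\mathcal T$ occurs for the lower-numbered end of the assigned link. Each layer has the distribution in Lemma \ref{lem:trap}, so a union bound gives $m\pi(k)$.

(ii) Part (i) holds along every admissible sequence, and hence also for random networks. For the count of links, $2\hat N/n$ has the same distribution under both models. Asymptotically it is at least $1-\pi(K-1)$ times the larger limit and at most the smaller one. This gives the upper bound. For the lower bound, apply Theorem \ref{thm:non} to any graph with $2K+2$ vertices and $K(2K+2)+1\le5K^2$ links.
\end{proof}

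\subsection{Proof of Theorem \ref{thm:inf}}

Let $\gamma=\kappa/(\kappa-\epsilon)>1$ and $p(\ell)=\exp(1-\min\{\gamma^\ell,s_n\}/\Delta)$.

\begin{lemma}\label{lem:tail}
Under Assumptions \ref{a1}--\ref{a3}, for every $h\subseteq G^*$ with $|h|\le2m$,
\[
\Pr\big(\phi_{h,\ell}(R)\text{ is undefined}\big)\le2mM_\ell\,p(\ell).
\]
Consequently, $E[W_h(\tau)]=1-O(n^{-c})$ for every $c>0$, uniformly over such $h$.
\end{lemma}

\begin{proof}
Suppose a search passes level $\ell$, and let $i<\ell$. By Lemma \ref{lem:search}(i) and Assumption \ref{a3}, either $|S_{i+1}|>s_n$ or $|S_{i+1}|\ge\gamma|S_i|$. Thus $|S_\ell|\ge\min\{\gamma^\ell,s_n\}$. By Lemma \ref{lem:search}(ii) and $\Delta\ge2$, a search in $R$ passes level $\ell$ with probability at most $p(\ell)$. Applying \eqref{eq:com} to each insertion proves the inequality. For large $n$ we have $\gamma^r\ge s_n$, so $p(r)=e^{1-\log^2n}$, while $M_r=n^{o(1)}$.
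\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inf}(i)]
By Lemma \ref{lem:tail}, $E[\hat N(\tau)]=N+o(1)$.

\emph{Fixed $\Delta$.} For $\ell\ge1$, the increment $W_{h,\ell}(\tau)-W_{h,\ell-1}(\tau)$ lies in $[0,M_\ell]$ and has mean at most $2mM_\ell p(\ell-1)$. It is determined by the lists within distance $\ell+1$ of $h$ in $G^*$. It is therefore independent of all but $O(\Delta^{2\ell})$ of the other increments at level $\ell$, and their sum over $h$ has variance $O(n\Delta^{2\ell}M_\ell^2p(\ell-1))$. The sum of the $W_{h,0}(\tau)$ has variance $O(n)$. By the triangle inequality, for some constant $C$,
\[
\mathrm{Var}(\hat N(\tau))^{1/2}\le C\sqrt n\Big(1+\sum_{\ell=1}^rC^\ell\big(e^{-\gamma^{\ell-1}/(2\Delta)}+e^{-(\log^2n)/2}\big)\Big)=O(\sqrt n).
\]
Equation \eqref{eq:plug}, or $\hat\tau=\tau$ if $\rho=0$, completes this case.

\emph{Growing $\Delta$.} Locality gives $\hat N(\tau)-N=O_p(n^{1/2+o(1)})$. It remains to replace $\tau$ by $\hat\tau$ when $\rho>0$. Let $\bar D=E[D]\le n\Delta$, and let $Y$ be the number of agents who give between $1$ and $K-1$ names. Any agent names a given neighbor with probability at least $(1-\rho)/\Delta$, so $E[Y]\le\Delta\bar D/(1-\rho)$. A weight $W_h(t)$ depends on $t$ only if $B_h$ contains one of these $Y$ agents. By Lemma \ref{lem:loc}(i),
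\[
|\hat N-\hat N(\tau)|\le n^{o(1)}\,Y\max_{j\le m}|\hat\tau^j-\tau^j|.
\]
Both $D$ and $A-\tau D$ have variance $O(\Delta\bar D)$. Put $a=1/(2m+2)$. If $\bar D\ge n^a$, then $\hat\tau-\tau=O_p((\Delta/\bar D)^{1/2})$. If $\bar D<n^a$, then $\hat\tau\le A=O_p(n^a)$. In both cases the right side is $O_p(n^{1/2+o(1)})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inf}(ii)]
All quantities are evaluated at $t=\tau$.

\emph{Normality.} I use the following case of Janson (1988, Theorem 2). Consider sums of $u_n$ variables bounded by $a_n$, with a dependency graph of maximum degree at most $b_n\ge1$, and with variance $\sigma_n^2$. If $(u_n/b_n)^{1/3}b_na_n/\sigma_n\to0$, the standardized sums converge in distribution to a standard normal. Every linear combination of $g_n(N,\tau)$ with a unit coefficient vector is, up to a constant, a local sum with $\sigma_n\ge n^{3/8}$. The ratio is thus at most $n^{1/3-3/8+o(1)}$. Since $E[g_n(N,\tau)]=o(1)$, the Cram\'er--Wold device shows that $V_n^{-1/2}g_n(N,\tau)$ is asymptotically standard normal.

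\emph{The entries $\hat V_{ab}$.} Only pairs with $h,h'\subseteq G^*$ contribute. If $B_h^*\cap B_{h'}^*=\emptyset$, the summand is zero by Lemma \ref{lem:loc}(iii), and $\mathrm{Cov}(W_h,W_{h'})=0$. For each of the remaining $n^{1+o(1)}$ pairs, Lemma \ref{lem:tail} gives
\[
E[W_hW_{h'}-W_{h\cup h'}]-\mathrm{Cov}(W_h,W_{h'})=E[W_h]E[W_{h'}]-E[W_{h\cup h'}]=O(n^{-2}).
\]

\emph{The entries $\hat V_{a0}$ and $\hat V_{00}$.} The bijection that adds $i$ to $R_j$ preserves $U(R)$ and hence $B_h$. If $j\notin B_h$, it also preserves $W_h$ by Lemma \ref{lem:loc}(ii). Equation \eqref{eq:q} then gives $E[W_hZ_{ij}1\{j\notin B_h\}]=0$. Because $E[Z_{ij}]=0$, the entry $\hat V_{a0}$ is unbiased. So is $\hat V_{00}$, since $Z_{ij}$ depends only on $R_i$ and $R_j$.

Thus $E[\hat V]=V_n+o(1)$. After the identically zero terms are removed, each entry of $\hat V$ is a local sum. Here I use that $B_h$ is determined by the lists in $B_h^*$. Hence $\hat V-V_n=O_p(n^{1/2+o(1)})$, and the eigenvalue condition gives $V_n^{-1/2}\hat VV_n^{-1/2}\to_pI$. The test statistic therefore has the stated chi-squared limit.
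\end{proof}

\subsection{Proof of Lemma \ref{lem:game} and Corollary \ref{cor:game}}

\begin{proof}[Proof of Lemma \ref{lem:game}]
Consider the event that the degree bound holds and some set of $v\le s_n$ agents spans more than $3v/2$ links. By \eqref{eq:dom}, for large $n$ its probability is at most
\[
\sum_{1\le v\le s_n}n^v\big(v^2\lambda_n/n\big)^{\lceil3v/2\rceil}\le\sum_{v\ge1}\big(s_n^3\lambda_n^{3/2}n^{-1/2}\big)^v\to0.
\]
Since $\kappa\ge2$, Assumption \ref{a3} holds with $\epsilon=1/2$ with probability approaching one.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:game}]
Theorem \ref{thm:inf} holds along every sequence satisfying its assumptions with given constants. It therefore holds uniformly over such networks, and we may integrate over $(G^*,X)$. Part (i) follows from the Lipschitz property. For part (ii), the union contains $\beta_0$ whenever $(N,\tau)\in CS_n(\alpha)$ and $\beta_0\in\mathcal B_n(N,X)$.
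\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Boucher, V., and A. Houndetoungan (2025). Estimating peer effects using partial network data. arXiv:2509.08145.
\item Brodal, G. S., and R. Fagerberg (1999). Dynamic representations of sparse graphs. \emph{Workshop on Algorithms and Data Structures}.
\item Candelaria, L. E., and T. Ura (2023). Identification and inference of network formation games with misclassified links. \emph{Journal of Econometrics} 235. arXiv:1804.10118.
\item Chandrasekhar, A. G., and R. Lewis (2016). Econometrics of sampled networks. Working paper.
\item Chang, J., E. D. Kolaczyk, and Q. Yao (2022). Estimation of subgraph densities in noisy networks. \emph{Journal of the American Statistical Association} 117.
\item de Paula, \'A., S. Richards-Shubik, and E. Tamer (2018). Identifying preferences in networks with bounded degree. \emph{Econometrica} 86.
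\item Griffith, A. (2022). Name your friends, but only five? The importance of censoring in peer effects estimates using social network data. \emph{Journal of Labor Economics} 40.
\item Hakimi, S. L. (1965). On the degrees of the vertices of a directed graph. \emph{Journal of the Franklin Institute} 279.
\item Hoff, P., B. Fosdick, A. Volfovsky, and K. Stovel (2013). Likelihoods for fixed rank nomination networks. \emph{Network Science} 1.
\item Holland, P. W., and S. Leinhardt (1973). The structural implications of measurement error in sociometry. \emph{Journal of Mathematical Sociology} 3.
\item Holm, J., V. King, M. Thorup, O. Zamir, and U. Zwick (2019). Random $k$-out subgraph leaves only $O(n/k)$ inter-component edges. arXiv:1909.11147.
\item Horvitz, D. G., and D. J. Thompson (1952). A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association} 47.
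\item Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. \emph{Annals of Probability} 16.
\item Kossinets, G. (2006). Effects of missing data in social networks. \emph{Social Networks} 28.
\item Leung, M. P. (2015). Two-step estimation of network-formation models with incomplete information. \emph{Journal of Econometrics} 188.
\item Lewbel, A., X. Qu, and X. Tang (2025). Estimating social network models with link misclassification. arXiv:2509.07343.
\item McKay, B. D., and N. C. Wormald (1990). Uniform generation of random regular graphs of moderate degree. \emph{Journal of Algorithms} 11.
\item Momeni, N., and M. Rabbat (2017). Inferring structural characteristics of networks with strong and weak ties from fixed-choice surveys. arXiv:1706.07828.
\item Ott, M. Q., M. T. Harrison, K. J. Gile, N. P. Barnett, and J. W. Hogan (2019). Fixed choice design and augmented fixed choice design for network data with missing observations. \emph{Biostatistics} 20.
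\item Thirkettle, M. (2019). Identification and estimation of network statistics with missing link data. Working paper.
\end{list}
\end{document}
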